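# Batch Greedy Algorithms in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy algorithms that work in rounds. In round $m$ such an algorithm names finitely many linear functionals and receives, for each of them, a dictionary element chosen by the weak greedy rule with parameter $t_m$. The algorithms are deterministic, and the number of functionals in a round is not bounded in advance. Let $X$ be a real separable infinite-dimensional Banach space. For every weakness sequence we find, up to absolute constants, the smallest error after $m$ rounds that can be guaranteed for all dictionaries and all elements of their closed convex hulls. It is expressed through the Szlenk derivations of the dual ball. For $1<q\le\infty$ and $1/p+1/q=1$ we prove that a single algorithm can give the error $O((1+t_1^p+\dots+t_m^p)^{-1/p})$ for all weakness sequences if and only if $X$ has an equivalent norm whose asymptotic modulus of smoothness has power type $q$. A single algorithm that merely converges whenever $\sum t_k^p=\infty$ already forces such a norm. Thus Temlyakov's estimate, with rounds in place of terms, extends to the range $q>2$, where no such space satisfies its original hypothesis. For weakness sequences with $\limsup t_k<1$ we also give a necessary and sufficient condition for the existence of a convergent algorithm.

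## 1. Introduction

A greedy algorithm alternates between searching a dictionary and updating an approximant. Searches with known functionals can be carried out simultaneously, but a search that depends on an update has to wait for it. So besides the number of terms there is a second measure of efficiency, the number of rounds of searches. We determine how the error depends on the number of rounds and which property of the space is responsible for this dependence.

Throughout, $X$ is a real separable infinite-dimensional Banach space and $B^*$ is the closed unit ball of $X^*$. A dictionary is a set $\mathcal D=-\mathcal D$ of unit vectors with dense span, and $\mathcal A_1(\mathcal D)$ is its closed convex hull. A weakness sequence is a sequence $\tau=\{t_k\}$ in $(0,1]$. For $1<q\le\infty$ we write $p$ for the conjugate exponent.

Temlyakov [T] introduced the Weak Chebyshev Greedy Algorithm (WCGA) and the Weak Relaxed Greedy Algorithm (WRGA). If the modulus of smoothness of $X$ satisfies $\rho(u)\le\gamma u^q$, then on $\mathcal A_1(\mathcal D)$ their error after $m$ steps is at most

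$$C\Big(1+\sum_{k=1}^m t_k^p\Big)^{-1/p}. \tag{1.1}$$

The preprint version of [T] states this for all $1<q<\infty$. However, the hypothesis can hold only for $q\le2$ (see, for instance, [DGHKT, Remark 2.10]). This suggests two questions. Is there a greedy method for which (1.1) holds with $q>2$? Which property of $X$ is equivalent to (1.1)? We answer both for the following class of methods.

**Batch algorithm.** The algorithm is a deterministic rule that knows $X$ and $f$ but not $\mathcal D$. Round $m\ge1$ has three parts.

1). Using $f$ and the answers from earlier rounds, the algorithm names a finite, possibly empty, set $N_m\subset X^*$, called the batch.

2). For each $F\in N_m$ it receives an element $\varphi_{m,F}\in\mathcal D$ with
$$F(\varphi_{m,F})\ge t_m\sup_{g\in\mathcal D}F(g). \tag{1.2}$$

3). The span of all elements received so far is denoted by $\Phi_m$, and the error is $e_m:=\operatorname{dist}(f,\Phi_m)$.

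Any realization of this process is called a $\tau$-run. It remains a run if the parameters $t_k$ are decreased. The WCGA is the batch algorithm whose batch is one norming functional of the current residual.

We need two notions from the geometry of Banach spaces. The first is Milman's asymptotic modulus of smoothness [M],
$$\bar\rho(u):=\sup_{\|x\|=1}\ \inf_Z\ \sup_{z\in Z,\ \|z\|\le u}\|x+z\|-1,$$
where $Z$ runs over closed subspaces of finite codimension. It is nonnegative, nondecreasing and 1-Lipschitz. Taking for $Z$ the kernel of a norming functional of $x$ gives $\bar\rho\le2\rho$. We say that a function $\mu$ has power type $q<\infty$ if $\mu(u)\le\gamma u^q$ on $[0,1]$, and power type $\infty$ if $\mu(u_0)=0$ for some $u_0\in(0,1]$.

The second notion is the Szlenk derivation, which goes back to [S]. For a weak* compact set $K\subset X^*$ and $\delta>0$, let $s_\delta K$ be the set of $F\in K$ such that $\operatorname{diam}(K\cap U)>\delta$ for every weak* neighborhood $U$ of $F$. For $\sigma=(t_1,\dots,t_m)$ put $s_\sigma:=s_{t_1}\cdots s_{t_m}$, where $s_{t_m}$ acts first, and
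$$\nu(\sigma):=\inf\{r>0:\ s_\sigma(rB^*)\ne\emptyset\}.$$

In Section 2 we define batch versions of the WCGA and the WRGA. They satisfy (1.1) whenever $\bar\rho$ has power type $q$, $1<q\le\infty$. No smoothness or reflexivity is needed.

In Section 3 we prove that for every $X$ and every $\tau$ the best error that a batch algorithm can guarantee on the classes $\mathcal A_1(\mathcal D)$ is, up to absolute constants,
$$\big(1+\nu(t_1,\dots,t_m)\big)^{-1}. \tag{1.3}$$

Section 4 contains a convergence criterion for sequences with $\limsup t_k<1$. In Section 5 we prove the converse to the result of Section 2, with no loss in the exponent. If one batch algorithm converges on the classes $\mathcal A_1(\mathcal D)$ whenever $\sum t_k^p=\infty$, then $X$ has an equivalent norm with $\bar\rho$ of power type $q$.

Section 6 gives examples. For constant $t_k$ the optimal error is of order $m^{-1+1/q}$ in $\ell_q$ for all $1<q<\infty$, of order $m^{-1}$ in $c_0$, and of order $m^{-1/2}$ in the space of compact operators on $\ell_2$. In $L_r[0,1]$, $1<r<\infty$, no batch algorithm has a better order than the WCGA.

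These results count rounds and not terms. The sizes of our batches depend on the residuals. Theorem 3.2 shows that with batches of size bounded in advance, (1.1) cannot hold for any $q>2$.

We mention the closest earlier work. Convergence of the WCGA without uniform smoothness was studied in [DKT]. Estimates for the WCGA beyond those given by $\rho$ are known for special dictionaries: see [DGHKT] for certain bases and [LZ] for compact dictionaries in $L_r$, $2<r<\infty$. The super greedy algorithm of [LT] selects several elements per step using a single functional. Lower bounds for parallel convex optimization with a limited number of queries per round were proved in [N] and [DG], and our Lemma 3.3 uses the same principle of a resisting oracle. The connection between Szlenk derivations and asymptotically smooth norms comes from [KOS], [GKL2] and [C]; see [BL] for an account. What is new here is that these invariants determine the efficiency of greedy approximation.

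## 2. Rate of approximation of BCGA and BRGA

Fix a nondecreasing function $\mu\ge\bar\rho$ and put $\eta_m:=4^{-m}$. For $E\subset X^*$ let $E_\perp$ be the common kernel of the elements of $E$.

**Batch Chebyshev Greedy Algorithm (BCGA).** Put $G_0:=0$ and $f_0:=f$. As long as $f_{m-1}\ne0$, do the following.

1). Choose a nonzero finite-dimensional subspace $E_m\subset X^*$ such that
$$\|f_{m-1}+z\|\le\|f_{m-1}\|\Big(1+\mu\Big(\frac{\|z\|}{\|f_{m-1}\|}\Big)+\eta_m\Big) \tag{2.1}$$
for all $z\in(E_m)_\perp$ with $\|z\|\le\|f_{m-1}\|$.

2). Let $N_m$ be a finite $\eta_m$-net of the unit sphere of $E_m$. For each $F\in N_m$ select $\varphi_{m,F}$ by (1.2).

3). Let $G_m$ be a best approximant to $f$ from $\Phi_m$, and put $f_m:=f-G_m$.

**Batch Relaxed Greedy Algorithm (BRGA).** We make two changes. At step 2) the selection rule is
$$F(\varphi_{m,F}-G_{m-1})\ge t_m\sup_{g\in\mathcal D}F(g-G_{m-1}).$$
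At step 3), $G_m$ is a best approximant to $f$ from the convex hull of $G_{m-1}$ and the elements $\varphi_{m,F}$, $F\in N_m$.

Step 1) is always possible. Apply the definition of $\bar\rho$, with accuracy $\eta_m/2$, at each point of a finite grid in $[0,1]$ of mesh at most $\eta_m/2$, and intersect the resulting subspaces. In $\ell_q$ one may take for $E_m$ the span of finitely many coordinate functionals that carry almost all of the residual. If $\mu=2\rho$, the span of one norming functional of $f_{m-1}$ satisfies (2.1), and we essentially return to the algorithms of [T].

**Theorem 2.1.** *Let $\mu$ have power type $q$, $1<q\le\infty$. Then for every weakness sequence, every dictionary $\mathcal D$ and every $f\in\mathcal A_1(\mathcal D)$, both the BCGA and the BRGA satisfy*
$$\|f_m\|\le C(q,\mu)\Big(1+\sum_{k=1}^m t_k^p\Big)^{-1/p}.$$
*The same holds if the elements of $\mathcal D$ only have norm at most one.*

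The proof uses two lemmas.

**Lemma 2.1.** *Let $E\subset X^*$ be a nonzero finite-dimensional subspace and $N$ a finite $\eta$-net of its unit sphere. Let $\|c\|\le1$, $0<t\le1$, and suppose that $\varphi_F\in\mathcal D$ satisfy*
$$F(\varphi_F-c)\ge t\sup_{g\in\mathcal D}F(g-c),\qquad F\in N.$$
*Then for each $f\in\mathcal A_1(\mathcal D)$ there is $y\in\operatorname{conv}\{\varphi_F:F\in N\}$ with*
$$\operatorname{dist}\big(y-c-t(f-c),\,E_\perp\big)\le2\eta .$$

*Proof.* Put $v:=c+t(f-c)$. Then $\|v\|\le1$ and $F(\varphi_F)\ge F(v)$ for $F\in N$. The dual of $X/E_\perp$ is $E$. If the assertion fails, separation in this quotient gives a unit functional $H\in E$ with $H(v-\varphi_F)>2\eta$ for all $F\in N$. Take $F\in N$ with $\|F-H\|\le\eta$. Since $\|v-\varphi_F\|\le2$, we get $F(v-\varphi_F)>0$, a contradiction. $\square$

**Lemma 2.2.** *For both algorithms, $f\in\mathcal A_1(\mathcal D)$ and $0\le u\le1$ we have*
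$$\|f_m\|\le\|f_{m-1}\|\Big(1-\frac{ut_m\|f_{m-1}\|}{6}+\mu(u)+2\eta_m\Big).$$

*Proof.* The errors do not increase, so $a:=\|f_{m-1}\|\le1$. Apply Lemma 2.1 with $c=0$ for the BCGA and $c=G_{m-1}$ for the BRGA. We obtain
$$y=c+t_m(f-c)+z+w,\qquad z\in(E_m)_\perp,\quad \|w\|\le3\eta_m,\quad\|z\|\le3 .$$
Put $\lambda:=ua/6$. At step 3) we compare $G_m$ with $G_{m-1}+\lambda(y-t_mG_{m-1})$ for the BCGA, and with $G_{m-1}+\lambda(y-G_{m-1})$ for the BRGA. In both cases
$$\|f_m\|\le\|(1-\lambda t_m)f_{m-1}-\lambda z-\lambda w\|.$$
The vector $\lambda z/(1-\lambda t_m)$ has norm at most $ua$. Hence (2.1) gives
$$\|f_m\|\le(1-\lambda t_m)\,a\,(1+\mu(u)+\eta_m)+a\eta_m/2,$$
which implies the lemma. $\square$

*Proof of Theorem 2.1.* Write $a_m:=\|f_m\|$ and $v:=t_ma_{m-1}/6$. We may assume that $a_m>0$. If $q<\infty$, assume $\gamma\ge1$ and take $u:=(v/(2\gamma))^{p-1}$, so that $\mu(u)\le uv/2$. If $q=\infty$, take $u:=u_0$. In either case Lemma 2.2 gives, with $c_0=c_0(q,\mu)\in(0,1/2]$,
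$$a_m\le a_{m-1}(1-c_0t_m^pa_{m-1}^p+2\eta_m)\le a_{m-1}(1-c_0t_m^pa_{m-1}^p)(1+4\eta_m).$$
This is the recursion of [T] with a summable perturbation. It implies
$$a_m^{-p}\ge(1+4\eta_m)^{-p}\big(a_{m-1}^{-p}+c_0t_m^p\big).$$
Since $a_0\le1$ and $\prod_k(1+4\eta_k)\le e^{4/3}<4$, we obtain
$$a_m^{-p}\ge4^{-p}\Big(1+c_0\sum_{k=1}^m t_k^p\Big).$$
The only property of the norms of the dictionary elements that we used is $\|g\|\le1$. $\square$

## 3. The best rate of approximation of batch algorithms

This section contains two theorems.

**Theorem 3.1.** *Let $\tau$ be a weakness sequence and put $\nu_m:=\nu(t_1,\dots,t_m)$.*

*(a) There is a batch algorithm, depending on $X$ and $\tau$, such that for every dictionary $\mathcal D$, every $f\in\mathcal A_1(\mathcal D)$ and every $\tau$-run,*
$$e_m\le\frac{32}{1+\nu_m},\qquad m=1,2,\dots.$$

*(b) For every batch algorithm and every $m$ there are a dictionary $\mathcal D$, an element $f\in\mathcal A_1(\mathcal D)$ and a $\tau$-run of $m$ rounds with*
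$$e_m\ge\frac1{100(1+\nu_m)}.$$

**Theorem 3.2.** *Suppose that the sizes of the first $m$ batches of an algorithm are bounded independently of the answers. Then for every $\tau$ there are a dictionary $\mathcal D$, an element $f\in\mathcal A_1(\mathcal D)$ and a $\tau$-run of $m$ rounds with*
$$e_m\ge\Big(5+100\Big(\sum_{k=1}^mt_k^2\Big)^{1/2}\Big)^{-1}.$$

We first record some standard properties of the derivations.

**Lemma 3.1.** *Let $K,L\subset X^*$ be weak\* compact.*

*(i) The set $s_\delta K$ is a weak\* compact subset of $K$. It increases with $K$ and decreases with $\delta$. Also $s_{\lambda\delta}(F+\lambda K)=F+\lambda s_\delta K$ for $F\in X^*$, $\lambda>0$.*

*(ii) If $O$ is weak\* open and $K\cap O\subset L$, then $s_\sigma K\cap O\subset s_\sigma L$.*

*(iii) The function $\nu$ is positively homogeneous. It does not decrease when an entry is increased or added. Moreover $\nu(t)\le t/2$, and for a concatenation $\nu(\sigma,\sigma')\le\nu(\sigma)+\nu(\sigma')$.*

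*Proof.* Part (i) follows from the definition. So does (ii) for one derivation, and the general case follows by induction. The first two assertions of (iii) follow from (i).

Every weak* neighborhood of $0$ contains a line, so $0\in s_t(rB^*)$ when $2r>t$. Finally, (i) gives $s_\sigma K+L\subset s_\sigma(K+L)$. Using this twice we get
$$s_\sigma s_{\sigma'}\big((r+r')B^*\big)\supset s_\sigma(rB^*)+s_{\sigma'}(r'B^*),$$
which proves subadditivity. $\square$

The upper estimate comes from following all functionals that could still certify a large error. One round removes those among them that survive the most derivations.

**Lemma 3.2.** *If $s_{t_1}\cdots s_{t_m}(rB^*)=\emptyset$, then there is a batch algorithm with $e_m<2/r$ in every $\tau$-run with $f\in\mathcal A_1(\mathcal D)$.*

*Proof.* Put $\delta_k:=t_k/r$, $\Phi_0:=\{0\}$ and
$$K_k:=\{F\in B^*:\ F(f)\ge2/r,\ F=0\text{ on }\Phi_k\}.$$
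We choose the batches so that
$$s_{\delta_{k+1}}\cdots s_{\delta_m}K_k=\emptyset,\qquad k=0,\dots,m. \tag{3.1}$$
For $k=0$ this follows from the assumption.

Suppose that (3.1) holds for $k-1$, and let $T:=s_{\delta_{k+1}}\cdots s_{\delta_m}K_{k-1}$. Then $s_{\delta_k}T=\emptyset$. By weak* compactness, $T$ is covered by finitely many sets of diameter at most $\delta_k$. So it has a finite $\delta_k$-net $N_k\subset T$. This net depends only on $f$ and the earlier answers, and we use it as the batch.

Let $H\in T$ and take $F\in N_k$ with $\|H-F\|\le\delta_k$. Then
$$H(\varphi_{k,F})\ge t_kF(f)-\delta_k\ge\delta_k>0,$$
so $H\notin K_k$. Thus $T\cap K_k=\emptyset$. The set in (3.1) is contained in $K_k$, and it is contained in $T$ because $K_k\subset K_{k-1}$. Hence it is empty.

For $k=m$ we get $K_m=\emptyset$, and the Hahn–Banach theorem gives $e_m<2/r$. On sequences of answers that cannot occur in a $\tau$-run, we let the batch be empty. $\square$

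All our lower estimates come from the next lemma. A *neighborhood rule* $U$ assigns to each finite sequence $(H_0,\dots,H_k)$ in $B^*$ a weak* neighborhood $U(H_0,\dots,H_k)$ of $H_k$. A finite or infinite sequence in $B^*$ is a *$U$-path* if $H_k\in U(H_0,\dots,H_{k-1})$ for all $k\ge1$. We call the numbers $\|H_k-H_{k-1}\|$ its jumps.

**Lemma 3.3.** *Let a batch algorithm, an integer $n\ge1$ and numbers $r>0$, $1/2\le b<1$ be given. Put $b_k:=1$ for $k\le n$ and $b_k:=b$ for $k>n$. There is a neighborhood rule $U$ with the following property. For every $U$-path $(H_k)_{k=0}^M$, $n\le M\le\infty$, there are a dictionary $\mathcal D$, an element $f\in\mathcal A_1(\mathcal D)$ and a run of $M$ rounds with weakness parameters $t_k'\in(0,1]$ such that in every round*
$$t_k'\ge\min\{b_k,\ 2r\|H_k-H_{k-1}\|\},\qquad e_k\ge\Big(5+\frac{50r}{1-b}\Big)^{-1}. \tag{3.2}$$

*Proof.* The dictionary will contain an element $x_*$ that is needed to approximate $f$ but is never selected. In round $k$ we introduce an element that the batch cannot distinguish from $t_k'x_*$.

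Fix a dense sequence $\{v_k\}$ in $X$ and a vector $x_0$ of norm $1/2$. Put
$$f:=\tfrac25x_0,\qquad \alpha:=\frac{1-b}{8r},$$
and take $\Lambda_0\in X^*$ with $\Lambda_0(x_0)=\alpha$ and $\|\Lambda_0\|=2\alpha$.

From $H_0,\dots,H_k$ we construct the answers in round $k$, a finite symmetric set $D_k$ of unit vectors, a functional $\Lambda_k$ and a closed subspace $Z_k$ of finite codimension. The sets $D_k$ increase and the spaces $Z_k$ decrease. With $V_k:=\operatorname{span}(D_k\cup\{x_0\})$ we will have
$$\Lambda_k(x_0)=\alpha,\qquad \Lambda_k=0\ \text{ on }D_k\cup Z_k,\qquad V_k+Z_k=X. \tag{3.3}$$
We start with $D_0:=\emptyset$ and $Z_0:=\ker\Lambda_0$.

At step $n$ we also choose a unit vector $w_0\in Z_n$, include it in $D_n$, and put $x_*:=x_0+a_0w_0$, where $a_0\in[0,3/2]$ is such that $\|x_*\|=1$. Write $x_k:=x_0$ for $k\le n$ and $x_k:=x_*$ for $k>n$. Then
$$x_k\in V_{k-1},\qquad\Lambda_{k-1}(x_k)=\alpha,\qquad b_k\|x_k\|\le b .$$
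We now describe step $k$.

*The neighborhood.* The earlier answers determine the batch $N_k$. Put $Z_k':=Z_{k-1}\cap(N_k)_\perp$. The annihilator $L$ of $Z_k'$ in $X^*$ is finite-dimensional. Hence there is a finite-dimensional subspace $Y_k\supset V_{k-1}$ of $X$ with $\|l\|\le2\|l|_{Y_k}\|$ for all $l\in L$. If $h\in X^*$ vanishes on $Y_k$, then for $l\in L$
$$\|h\|\le\|h-l\|+2\|(l-h)|_{Y_k}\|\le3\|h-l\| .$$
Therefore
$$\|h|_{Z_k'}\|=\operatorname{dist}(h,L)\ge\|h\|/3,\qquad h\in Y_k^\perp. \tag{3.4}$$
Define
$$U(H_0,\dots,H_{k-1}):=\{H:\ \|(H-H_{k-1})|_{Y_k}\|<2^{-k-2}\}. \tag{3.5}$$

*The functional.* Let $H_k$ lie in this neighborhood. Then $H_k-H_{k-1}$ is at distance less than $2^{-k-2}$ from an element of $Y_k^\perp$. Lengthen that element by $2^{-k-2}$, in any direction of $Y_k^\perp$ if it is zero. We obtain $h_k\in Y_k^\perp$ with
$$\|h_k\|>\|H_k-H_{k-1}\|,\qquad\|h_k-(H_k-H_{k-1})\|\le2^{-k-1}. \tag{3.6}$$
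Put
$$\Lambda_k:=\Lambda_{k-1}+h_k,\qquad Z_k:=Z_k'\cap\ker\Lambda_k,\qquad t_k':=\min\{b_k,2r\|h_k\|\}.$$
Then $t_k'>0$, the first inequality in (3.2) holds, and $\Lambda_k=\Lambda_{k-1}$ on $V_{k-1}$.

*The new elements.* By (3.4) there is a unit vector $z\in Z_k'$ with $\Lambda_k(z)=h_k(z)\ge\|h_k\|/4$. The number $a:=t_k'\alpha/\Lambda_k(z)$ satisfies $0<a\le8r\alpha=1-b$. So $t_k'x_k-az$ lies in $\ker\Lambda_k$ and has norm at most one. Adding a suitable vector from $Z_k$, we get $g_k$ with
$$\|g_k\|=1,\qquad\Lambda_k(g_k)=0,\qquad g_k-t_k'x_k\in Z_k'. \tag{3.7}$$

The vector $g_k-t_k'x_k$ belongs to $Z_{k-1}$ and not to $\ker\Lambda_k$. Together with (3.3) for $k-1$, this gives
$$X=V_{k-1}+\mathbb Rg_k+(Z_{k-1}\cap\ker\Lambda_k).$$
Hence there is a set $W_k$ of at most $1+\operatorname{codim}Z_k$ unit vectors in $Z_{k-1}\cap\ker\Lambda_k$ such that the span of $V_{k-1}$, $g_k$ and $W_k$ contains $v_k$ and a complement of $Z_k$. If $k=n$, we add $w_0$ to $W_k$. Put
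$$D_k:=D_{k-1}\cup\{\pm g_k\}\cup W_k\cup(-W_k).$$
Now (3.3) holds for $k$. To each $F\in N_k$ we answer with an element that maximizes $F$ on $D_k$. This completes step $k$. We fix all choices as functions of the initial segment of the path, so that (3.5) defines a neighborhood rule.

*The dictionary.* Given a $U$-path, let $\mathcal D$ consist of $\pm x_*$, all the sets $D_k$, and, if $M<\infty$, the unit sphere of $Z_M$. Its span is $X$ if $M<\infty$ and contains all $v_k$ if $M=\infty$. So $\mathcal D$ is a dictionary. Also
$$f=\tfrac25x_*-\tfrac25a_0w_0\in\mathcal A_1(\mathcal D).$$

We check (1.2). For $j\le n$ we have $x_*-x_j\in Z_n\subset Z_j'$. Hence (3.7) gives $g_j\in t_j'x_*+Z_j'$ for all $j$. A functional $F\in N_k$ vanishes on $Z_k'$. Therefore $F(g_j)=t_j'F(x_*)$ for $j\ge k$. Moreover $F$ vanishes on $W_j$ for $j>k$, and on $Z_M$ if $M<\infty$. It follows that
$$\sup_{\mathcal D}F\le\max\Big\{\max_{D_k}F,\ |F(x_*)|\Big\},\qquad \max_{D_k}F\ge t_k'|F(x_*)| .$$
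So the answers in round $k$ satisfy (1.2) with parameter $t_k'$.

Finally, $\Lambda_k$ vanishes on $\Phi_k$ and $\Lambda_k(f)=2\alpha/5$. By (3.6),
$$\|\Lambda_k\|\le2\alpha+\|H_k-H_0\|+\tfrac12\le2\alpha+\tfrac52 .$$
Thus $e_k\ge\Lambda_k(f)/\|\Lambda_k\|\ge(5+25/(4\alpha))^{-1}$, which is the second inequality in (3.2). $\square$

**Lemma 3.4.** *Let $K\subset B^*$ be weak\* compact. A $U$-path that ends in $s_{\delta_1}\cdots s_{\delta_j}K$ can be continued by $j$ points of $K$, with successive jumps greater than $\delta_1/2,\dots,\delta_j/2$.*

*Proof.* The neighborhood prescribed by $U$ meets $s_{\delta_2}\cdots s_{\delta_j}K$ in a set of diameter greater than $\delta_1$. This set contains a point at distance greater than $\delta_1/2$ from the end of the path. Append this point and repeat. $\square$

*Proof of Theorem 3.1.* (a) Put $m_0:=0$. For $j\ge1$ let $m_j$ be the least $m$ with $\nu_m\ge2^j$, and put $m_j:=\infty$ if there is none. If $m_j<\infty$, then $\nu_{m_j}<2^j+1/2$ by Lemma 3.1(iii). By subadditivity the block $\sigma_j:=(t_k)_{m_{j-1}<k\le m_j}$ then satisfies $\nu(\sigma_j)>2^{j-2}$.

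On this block we run the algorithm of Lemma 3.2 with $r=2^{j-2}$. Outside the finite blocks we use empty batches. For $j\ge1$ and $m_j\le m<m_{j+1}$ we get $e_m\le2^{3-j}$, while $1+\nu_m\le2^{j+2}$. For $m<m_1$ we have $e_m\le1$ and $1+\nu_m\le3$. This proves (a).

(b) Take $U$ from Lemma 3.3 with $n=m$, $b=1/2$ and $r=\nu_m+1/2$. The set $s_{t_1/r}\cdots s_{t_m/r}B^*$ is not empty. By Lemma 3.4 there is a $U$-path $(H_k)_{k=0}^m$ with jumps greater than $t_k/(2r)$. In the corresponding run $t_k'\ge t_k$, and
$$e_m\ge\frac1{5+100r}\ge\frac1{100(1+\nu_m)}.\qquad\square$$

*Proof of Theorem 3.2.* Use Lemma 3.3 with $n=m$, $b=1/2$ and $r=(\sum_{k\le m}t_k^2)^{1/2}$. In its proof, $Y_k$ can be obtained from $V_{k-1}$ by adding one almost norming vector for each point of a $1/4$-net of the unit sphere of $L$. The size of such a net is bounded in terms of $\dim L$. So the bound on the batches gives a number $d$, independent of the path, with $\dim Y_k\le d$ for $k\le m$.

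By Dvoretzky's theorem, $X^*$ has a subspace of dimension $d+m$ with a Euclidean norm $|\cdot|$ such that $\|h\|\le|h|\le2\|h\|$. Put $H_0:=0$. Choose $H_k-H_{k-1}$ in this subspace so that it vanishes on $Y_k$, is orthogonal to the earlier increments and has Euclidean length $t_k/r$. Then $H_k\in B^*$. By (3.5) we have a $U$-path, and its jumps are at least $t_k/(2r)$. It remains to apply (3.2). $\square$

**Remark 3.1.** The Szlenk index $\operatorname{Sz}(X,\delta)$, when finite, is the least $m$ with $s_\delta^mB^*=\emptyset$. Let $t_k=t$ and $0<\epsilon<1/200$. By Lemma 3.2 and Theorem 3.1(b), the least number of rounds that guarantees error at most $\epsilon$ lies between $\operatorname{Sz}(X,200t\epsilon)$ and $\operatorname{Sz}(X,t\epsilon/2)$. Here an infinite index is read as $\infty$.

## 4. Convergence of batch algorithms

We say that a batch algorithm *converges for $\tau$* if $e_m\to0$ in every infinite $\tau$-run, for every dictionary $\mathcal D$ and every $f\in\mathcal A_1(\mathcal D)$.

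**Theorem 4.1.** *(a) Let $t_k\to0$. Some batch algorithm converges for $\tau$ if and only if $\nu(t_1,\dots,t_m)\to\infty$.*

*(b) Let $0<\limsup t_k<1$. Some batch algorithm converges for $\tau$ if and only if $X^*$ is separable.*

By (a) and Theorem 3.1(a), if $t_k\to0$ and some algorithm converges, then some algorithm converges at a rate independent of $\mathcal D$ and $f$.

We need one more lemma. Its proof uses the localization argument behind the submultiplicativity of the Szlenk index [L].

**Lemma 4.1.** *Let $t_k\to0$ and $\sup_m\nu(t_1,\dots,t_m)<\infty$. Then $\tau$ can be split into consecutive finite blocks $\sigma_j$ with $\sum_j\nu(\sigma_j)<\infty$.*

*Proof.* The numbers $\omega_n:=\sup_{m>n}\nu(t_{n+1},\dots,t_m)$ are finite and nonincreasing. It suffices to show that they tend to zero. Suppose that $\lim\omega_n>\omega>0$. Then $\tau$ splits into consecutive finite blocks $\sigma_j'$ with $\nu(\sigma_j')>\omega$, so that $s_{\sigma_j'}(\omega B^*)=\emptyset$.

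Let $K$ be weak* compact and $F\in K\setminus s_\omega K$. There is a weak* open set $O\ni F$ with $K\cap O\subset F+\omega B^*$. Lemma 3.1(ii) gives $F\notin s_{\sigma_j'}K$. Thus $s_{\sigma_j'}K\subset s_\omega K$.

Fix $R>\omega_0$. For every $J$,
$$s_\omega^J(RB^*)\supset s_{\sigma_1'}\cdots s_{\sigma_J'}(RB^*)\ne\emptyset .$$
So $\nu(\omega,\dots,\omega)\le R$ for any number of entries. By Lemma 3.1(iii) we get $\nu(\sigma_j')\le(R/\omega)\max\sigma_j'$, which tends to zero. This contradicts $\nu(\sigma_j')>\omega$. $\square$

*Proof of Theorem 4.1.* In both cases we can fix $n\ge1$ and $b\in[1/2,1)$ with $t_k\le b$ for $k>n$. By Lemma 3.3, no algorithm converges for $\tau$ if the following holds:

(P) There is $r>0$ such that every neighborhood rule has an infinite path with jumps at least $t_k/(2r)$.

(a) Sufficiency follows from Theorem 3.1(a). Suppose that the numbers $\nu(t_1,\dots,t_m)$ are bounded. Take the blocks from Lemma 4.1 and numbers $r_j>\nu(\sigma_j)$ with $r:=2\sum_j r_j<\infty$.

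Start a path at $0$. Suppose that after $j-1$ blocks it has reached a point $H$ with $\|H\|\le2(r_1+\dots+r_{j-1})/r$. Choose $P\in s_{\sigma_j}(r_jB^*)$ and put
$$K:=H+\frac1r(r_jB^*-P).$$
Then $H\in s_{\sigma_j/r}K$, and all points of $K$ have norm at most $2(r_1+\dots+r_j)/r\le1$. Lemma 3.4 continues the path through the $j$-th block inside $K$. This proves (P).

(b) Suppose that $X^*$ is not separable. Then for some $\delta>0$ there is an uncountable subset of $B^*$ whose points are at mutual distances greater than $\delta$. The weak* topology of $B^*$ has a countable base. So after removing countably many points we obtain a nonempty set with no weak* isolated points. Every neighborhood rule has an infinite path in this set with jumps greater than $\delta$. Thus (P) holds with $r=1/(2\delta)$.

Conversely, let $\{F_i\}$ be dense in $X^*$ and put $N_k:=\{F_1,\dots,F_k\}$. Suppose that $e_m\ge\epsilon>0$ for all $m$. Then there is a unit functional $F$ that vanishes on every $\Phi_m$ and has $F(f)\ge\epsilon$. Choose $0<t<\limsup t_k$, then $i$ with $\|F_i-F\|<t\epsilon/2$, and then $k\ge i$ with $t_k\ge t$. We get the contradiction
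$$t\epsilon/2>(F_i-F)(\varphi_{k,F_i})=F_i(\varphi_{k,F_i})\ge tF_i(f)\ge t\epsilon/2 .\qquad\square$$

**Remark 4.1.** The restriction $\limsup t_k<1$ cannot be dropped. Let $X=\ell_1$ and $t_k=1$, and let $N_k$ be a $4^{-k}$-net of the unit sphere of the span of the first $k$ coordinate functionals. For each $g\in\mathcal D$, Lemma 2.1 gives $y_k\in\Phi_k$ with $\|y_k\|\le1$ that converge to $g$ coordinatewise. Since $\|g\|=1$, they converge in norm. So this algorithm converges, although $X^*$ is not separable.

## 5. A converse theorem

The algorithm of Theorem 3.1(a) is built for a given $\tau$. In the BCGA, as in the WCGA, the rule for choosing functionals does not involve $\tau$. We now describe the spaces in which one rule gives (1.1) for all $\tau$.

**Theorem 5.1.** *Let $1<q\le\infty$. The following conditions are equivalent.*

*(i) The space $X$ has an equivalent norm whose asymptotic modulus of smoothness has power type $q$.*

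*(ii) There are a batch algorithm and a constant $C$ such that*
$$e_m\le C\Big(1+\sum_{k=1}^mt_k^p\Big)^{-1/p}$$
*for all $m$, all $\tau$, all dictionaries $\mathcal D$, all $f\in\mathcal A_1(\mathcal D)$ and all $\tau$-runs.*

*(iii) There is one batch algorithm that converges for every $\tau$ with $\sum t_k^p=\infty$.*

For $q=\infty$, a separable space satisfies (i) if and only if it is isomorphic to a subspace of $c_0$ ([GKL1]; see also [JLPS]). So these are exactly the spaces in which one batch algorithm converges whenever $\sum t_k=\infty$.

A *subspace rule* $S$ assigns a closed subspace of finite codimension to each finite, possibly empty, sequence in $X$. We call $\{y_k\}$ an *$S$-sequence* if $y_k\in S(y_1,\dots,y_{k-1})$ for all $k$.

Passing between weak* null trees in $X^*$ and weakly null trees in $X$ is a familiar device (see [BL]), and so is the concatenation argument that makes a constant uniform (see [OS]). We use both in the next lemma.

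**Lemma 5.1.** *If (iii) holds, then there are a subspace rule $S$ and a constant $A>0$ such that every finite $S$-sequence satisfies*
$$\Big\|\sum_ky_k\Big\|\le A\,\big\|\{\|y_k\|\}\big\|_{\ell_q}. \tag{5.1}$$

*Proof.* Take $U$ from Lemma 3.3 with $n=1$, $b=1/2$ and $r=1/8$. An infinite $U$-path produces a run whose errors do not tend to zero and for which $t_k'\ge\|H_k-H_{k-1}\|/4$. By (iii),
$$\sum_k\|H_k-H_{k-1}\|^p<\infty\quad\text{for every infinite $U$-path.} \tag{5.2}$$

To each sequence $y_1,\dots,y_k$ we attach a finite family $P_k$ of $U$-paths $\pi=(H_0,\dots,H_k)$ and weak* compact sets $C_\pi\subset U(\pi)\cap B^*$.

For $k=0$, choose for each $H_0\in B^*$ a compact neighborhood of $H_0$ in $B^*$ that is contained in $U(H_0)$. Keep finitely many of these sets that cover $B^*$.

Now let $k\ge1$ and $\pi\in P_{k-1}$. For each $H_k\in C_\pi$ the sequence $(\pi,H_k)$ is a $U$-path. Choose a compact neighborhood $C_{(\pi,H_k)}$ of $H_k$ in $B^*$ that is contained in $U(\pi,H_k)$ and on which
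$$|H(y_k)-H_k(y_k)|\le2^{-k}\|y_k\|. \tag{5.3}$$
Keep finitely many of these sets that cover $C_\pi$. The paths kept for all $\pi\in P_{k-1}$ form $P_k$. Since (5.3) is homogeneous, we can make the choices depend on each $y_j$ only through its span. Define
$$S_0(y_1,\dots,y_k):=\bigcap_{(H_0,\dots,H_k)\in P_k}\ker H_k .$$
An $S_0$-sequence remains one if its terms are multiplied by nonzero numbers.

Let $\{y_k\}$ be an infinite $S_0$-sequence and $H\in B^*$. The covering property gives an infinite $U$-path $\{H_k\}$ whose initial segments $\pi_k$ satisfy $\pi_k\in P_k$ and $H\in C_{\pi_k}$. Since $H_{k-1}(y_k)=0$, inequality (5.3) gives
$$|H(y_k)|\le\big(\|H_k-H_{k-1}\|+2^{-k}\big)\|y_k\| .$$
If $\{\|y_k\|\}\in\ell_q$, then (5.2) and Hölder's inequality show that $\sum|H(y_k)|<\infty$ for every $H$. By the uniform boundedness principle, the partial sums of $\sum y_k$ are then bounded.

We claim that there are a finite $S_0$-sequence $\bar y$ and a constant $A$ such that every finite block that continues $\bar y$ as an $S_0$-sequence satisfies (5.1). Otherwise we could append blocks one after another, the $j$-th of them violating (5.1) with $A=4^j$. Rescale the $j$-th block so that the $\ell_q$ norm in (5.1) equals $2^{-j}$. Its sum then has norm greater than $2^j$. This contradicts the preceding paragraph.

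The rule $S(\cdot):=S_0(\bar y,\cdot)$ has the required property. $\square$

The next lemma is known in the language of games [C]. We include a short proof modeled on Pisier's renorming argument [P].

**Lemma 5.2.** *If (5.1) holds for some subspace rule, then (i) holds.*

*Proof.* Let $q<\infty$ and $\Gamma:=2^{q-1}A^q$. Define
$$\Psi(x):=\inf_S\ \sup\Big\{\Big\|x+\sum_ky_k\Big\|^q-\Gamma\sum_k\|y_k\|^q\Big\}.$$
The infimum is over all subspace rules, and the supremum is over all finite $S$-sequences, including the empty one. By (5.1),
$$\|x\|^q\le\Psi(x)\le2^{q-1}\|x\|^q .$$
Rescaling the arguments of a rule shows that $\Psi(\lambda x)=|\lambda|^q\Psi(x)$. The expression in braces is convex in $x$, and the pointwise intersection of two rules is a rule. Hence $\Psi$ is convex, and $|x|:=\Psi(x)^{1/q}$ is an equivalent norm.

Let $|x|=1$ and $\eta>0$. Choose $S$ for which the supremum is at most $1+\eta$. For $y\in S(\emptyset)$ the rule $S(y,\cdot)$ gives
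$$|x+y|^q\le1+\eta+\Gamma\|y\|^q\le1+\eta+\Gamma|y|^q .$$
Thus the new norm satisfies $\bar\rho(u)\le\Gamma u^q$.

For $q=\infty$ put $\Psi(x):=\inf_S\sup\|x+\sum_k y_k\|$, where the supremum is over finite $S$-sequences with $\|y_k\|\le1/(2A)$. This function is even, convex and 1-Lipschitz, and
$$\|x\|\le\Psi(x)\le\|x\|+\tfrac12 .$$
So $\{\Psi\le1\}$ is the unit ball of an equivalent norm $|\cdot|\ge\|\cdot\|$. Let $|x|=1$ and choose $S$ as before. For $y\in S(\emptyset)$ with $|y|\le1/(2A)$ we get $\Psi(x+y)\le1+\eta$. Since $\Psi(0)\le1/2$, convexity gives $|x+y|\le1+2\eta$. Hence $\bar\rho(1/(2A))=0$ for the new norm. $\square$

*Proof of Theorem 5.1.* Assume (i), and scale the new norm so that it does not exceed the original one. The selection rule (1.2) and the class $\mathcal A_1(\mathcal D)$ do not depend on the choice between the two norms. Theorem 2.1 for the BCGA in the new norm gives (ii). Clearly (ii) implies (iii). Lemmas 5.1 and 5.2 show that (iii) implies (i). $\square$

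**Remark 5.1.** Knowing $\tau$ in advance can help. Tsirelson's original space has summable Szlenk index [KOS], which means that $\nu(t_1,\dots,t_m)\ge c\sum_{k\le m}t_k$. By Theorem 3.1(a), each $\tau$ with $\sum t_k=\infty$ has a convergent algorithm in this space. The space is reflexive, so it does not embed in $c_0$. By Theorem 5.1 no single algorithm serves all such $\tau$.

## 6. Rate of approximation in some classical spaces

**Theorem 6.1.** *Let $X$ and $q$ be one of the following.*

*1). $X=(\sum_jX_j)_{\ell_q}$, where $1<q<\infty$ and the $X_j$ are arbitrary nonzero finite-dimensional spaces.*

*2). $X=c_0$ and $q=\infty$.*

*3). $X=L_r[0,1]$, where $1<r<\infty$, and $q=\min(r,2)$.*

*4). $X$ is the space of compact operators on $\ell_2$ and $q=2$.*

*Then the best error that a batch algorithm can guarantee after $m$ rounds, over all $\mathcal D$ and $f\in\mathcal A_1(\mathcal D)$, is of order $(1+\sum_{k\le m}t_k^p)^{-1/p}$, with constants independent of $\tau$ and $m$. It is attained by the BCGA with $\mu=\bar\rho$. A batch algorithm that converges for $\tau$ exists if and only if $\sum t_k^p=\infty$.*

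*Proof.* We first check that $\bar\rho$ has power type $q$. It suffices to consider $x$ from a dense subset of the unit sphere. Finitely supported vectors give $\bar\rho(u)\le(1+u^q)^{1/q}-1$ in case 1) and $\bar\rho(1)=0$ in case 2). In case 3) we use $\bar\rho\le2\rho$ and the classical bound $\rho(u)\le\gamma u^{\min(r,2)}$ (see [DDGS]).

In case 4) let $x=PxP$, where $P$ is an orthogonal projection of finite rank, and put $Z:=\{z:PzP=0\}$. If $z\in Z$ and $\|z\|\le u\le1/2$, then
$$\|x+z\|\le\left\|\begin{pmatrix}1&u\\u&u\end{pmatrix}\right\|\le1+2u^2 .$$
For $u\ge1/2$ we have $\bar\rho(u)\le u\le2u^2$. So Theorem 2.1 applies in all four cases.

In each case $X^*$ contains a normalized weak* null sequence $\{F_i\}$ with $\|\sum a_iF_i\|\le\|a\|_{\ell_p}$. In cases 1) and 2) take unit functionals on different summands. In case 3) take disjointly supported functions if $r\le2$ and the Rademacher functions if $r>2$. In case 4) take the functionals given by the entries of the first row.

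Put $R:=2(\sum_{k\le m}t_k^p)^{1/p}$. Downward induction on $j$ shows that
$$\sum_{k\le j}2t_kF_{i_k}\in s_{t_{j+1}}\cdots s_{t_m}(RB^*),\qquad i_1<\dots<i_j .$$
Indeed, for $j<m$ this point is the weak* limit of the corresponding points for $j+1$, which lie at distance $2t_{j+1}$ from it. For $j=0$ we obtain $\nu(t_1,\dots,t_m)\le R$.

The lower estimate now follows from Theorem 3.1(b). If $\sum t_k^p<\infty$, then $t_k\to0$, and Theorem 4.1(a) excludes convergence. $\square$

**Remark 6.1.** Fewer rounds need not mean more terms in the final approximant. Let $2<q<\infty$ and $t_k=t$. In $\ell_q$ the BRGA reaches the error $O(n^{-1/2})$ in $\lceil n^{p/2}\rceil=o(n)$ rounds. Its approximant is a convex combination of $0$ and the selected elements. Since $\ell_q$ has type 2, Maurey's argument (see [DDGS]) replaces it by a combination of $n$ of these elements, with an additional error $O(n^{-1/2})$. By Theorem 6.1, the order $n^{p/2}$ of the number of rounds cannot be improved in $\ell_q$, even with exact selection. In $L_q$, whose modulus of smoothness has the same order, this accuracy requires a number of rounds of order $n$.

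## References

[BL] F.P. Baudier and G. Lancien, *Asymptotic and nonlinear geometries of Banach spaces and their interactions*, arXiv:2512.00817.

[C] R.M. Causey, *Power type asymptotically uniformly smooth and asymptotically uniformly flat Banach spaces*, Positivity **22** (2018), 1197–1221.

[DDGS] M. Donahue, L. Gurvits, C. Darken and E. Sontag, *Rates of convex approximation in non-Hilbert spaces*, Constr. Approx. **13** (1997), 187–220.

[DG] J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res. **21** (2020).

[DGHKT] S. Dilworth, G. Garrigós, E. Hernández, D. Kutzarova and V. Temlyakov, *Lebesgue-type inequalities in greedy approximation*, arXiv:1909.13536.

[DKT] S.J. Dilworth, D. Kutzarova and V.N. Temlyakov, *Convergence of some greedy algorithms in Banach spaces*, J. Fourier Anal. Appl. **8** (2002), 489–505.

[GKL1] G. Godefroy, N.J. Kalton and G. Lancien, *Subspaces of $c_0(\mathbb N)$ and Lipschitz isomorphisms*, Geom. Funct. Anal. **10** (2000), 798–820.

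[GKL2] G. Godefroy, N.J. Kalton and G. Lancien, *Szlenk indices and uniform homeomorphisms*, Trans. Amer. Math. Soc. **353** (2001), 3895–3918.

[JLPS] W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces*, Proc. London Math. Soc. **84** (2002), 711–746.

[KOS] H. Knaust, E. Odell and Th. Schlumprecht, *On asymptotic structure, the Szlenk index and UKK properties in Banach spaces*, Positivity **3** (1999), 173–199.

[L] G. Lancien, *On uniformly convex and uniformly Kadec–Klee renormings*, Serdica Math. J. **21** (1995), 1–18.

[LT] E. Liu and V.N. Temlyakov, *The orthogonal super greedy algorithm and applications in compressed sensing*, IEEE Trans. Inform. Theory **58** (2012), 2040–2047.

[LZ] Y. Li and G. Zhang, *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, arXiv:2612.28766.

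[M] V.D. Milman, *Geometric theory of Banach spaces. II. Geometry of the unit sphere*, Russian Math. Surveys **26** (1971), no. 6, 79–163.

[N] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity **10** (1994), 451–463.

[OS] E. Odell and Th. Schlumprecht, *A universal reflexive space for the class of uniformly convex Banach spaces*, Math. Ann. **335** (2006), 901–916.

[P] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[S] W. Szlenk, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math. **30** (1968), 53–61.

[T] V.N. Temlyakov, *Greedy algorithms in Banach spaces*, IMI Preprint 2000:10, University of South Carolina; Adv. Comput. Math. **14** (2001), 277–292.
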